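# A Short Proof That Teaching Memoryless Randomized Learners Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The present note concerns the theorem of Balbach and Zeugmann that it is $\mathcal{NP}$-hard to determine the optimal expected teaching time of a memoryless randomized learner without feedback.

First, the teaching time of an arbitrary teacher is expressed as an average of covering costs. Second, hardness is derived from this formula by counting. The proof needs no dynamic programming, and it needs neither the existence nor a description of optimal teachers.

## 1 Introduction

In algorithmic teaching, a teacher selects examples in order to lead a learner to a target concept. In the models of Shinohara and Miyano [10] and of Goldman and Kearns [8], the examples have to rule out all other concepts, so selecting few of them is a covering problem. Balbach and Zeugmann [1] proposed to teach a randomized learner instead and to measure the expected time until it adopts the target (cf. [3, 4] for later accounts). If this learner has no memory, it can return to a hypothesis that has already been ruled out. If it also gives no feedback, the teacher has to commit to an infinite sequence of examples.

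For this setting, Balbach and Zeugmann [2, Theorem 12] showed that determining the optimal teaching time is $\mathcal{NP}$-hard. They first derive an optimality criterion, and the existence of optimal teachers, from Patek's [9] theorem on partially observed stochastic shortest paths. They then use the criterion to determine all optimal teachers for a class built from all three-element subsets of a set. Finally, they compare this class with the classes arising from EXACT-3-COVER. Several of these steps are only sketched in [2]. We know of no different proof in the literature.

We keep their reduction and replace its entire analysis by one observation. Whenever the learner chooses a new hypothesis, each consistent wrong concept is exactly as likely to be chosen as the target. Therefore the time lost on wrong choices made in round $s$ is weighted by the probability of success in round $s$. These weights sum to one, and so they never have to be computed.

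Two familiar ideas enter as well. Splitting an event according to the most recent random choice is the last-renewal decomposition of renewal theory (cf. Feller [6]). Summing the numbers of elements left uncovered after each step is the accounting used for *min sum set cover* by Feige, Lovász and Tetali [5].

The formula for the teaching time is proved in Sect. 3 and the hardness theorem in Sect. 4. The only result taken from the literature is the $\mathcal{NP}$-completeness of EXACT-3-COVER.

## 2 Preliminaries

### 2.1 Notations

We write $[1,n]=\{1,\dots,n\}$. Fix a finite set $X$ of *instances*, a *concept class* $\mathcal C\subseteq 2^X$ and a *target* $c^*\in\mathcal C$. The other members of $\mathcal C$ are the *wrong* concepts. A concept $c$ is *consistent* with an *example* $z=(x,b)\in X\times\{0,1\}$ if $b=1\iff x\in c$. Otherwise $z$ *refutes* $c$. The concepts in $\mathcal C$ consistent with $z$ form the set $\mathcal C(z)$.

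### 2.2 The Teaching Model

We use the model of [2], with rounds numbered $1,2,\dots$.

**The Learner.** The learner starts with a special hypothesis $h_0=\mathit{init}$, which every example refutes. In round $t$ it receives an example $z_t$. If $z_t$ refutes $h_{t-1}$, the learner *draws* $h_t$ uniformly at random from $\mathcal C(z_t)$. Otherwise $h_t=h_{t-1}$.

**The Teacher.** A teacher is a fixed infinite sequence $T=(z_1,z_2,\dots)$ of examples consistent with $c^*$. It is *cyclic* if it repeats one finite list forever. Since $c^*$ is never refuted, a learner that reaches $c^*$ stays there.

**Definition 1.** *Let $\tau$ be the first round $t$ with $h_t=c^*$, or $\infty$ if there is none. The teacher $T$ is* successful *if $\Pr[\tau<\infty]=1$. Its* teaching time *is $E_T(c^*,\mathcal C)=\mathbb E[\tau]$, and the* optimal teaching time *is*
$$E(c^*,\mathcal C)=\inf_T E_T(c^*,\mathcal C).$$

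Unsuccessful teachers have infinite teaching time, so they do not affect the infimum.

## 3 A Formula for the Teaching Time

Fix a teacher $T$. For $s,k\ge1$, let $v_{s,k}$ be the number of wrong concepts consistent with all $k$ examples $z_s,\dots,z_{s+k-1}$. Put
$$W_s=\sum_{k\ge1}v_{s,k}\qquad\text{and}\qquad p_s=\Pr[\tau=s].$$
Up to the additive constant $|\mathcal C|-1$, the value $W_s$ is the min sum set cover cost of $z_s,z_{s+1},\dots$, where an example covers the concepts it refutes. Sums are taken in $[0,\infty]$, with $0\cdot\infty=0$.

**Lemma 2.** *Every teacher $T$ satisfies*
$$E_T(c^*,\mathcal C)=1+\sum_{s\ge1}p_sW_s .$$

*Proof.* We have $\tau=s$ iff the learner draws $c^*$ in round $s$. A draw in this round is uniform on the fixed set $\mathcal C(z_s)$, which contains $c^*$. Hence for *every* $h\in\mathcal C(z_s)$, the probability that the learner draws $h$ in round $s$ is $p_s$.

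Let $t\ge1$. As the learner draws in round 1, there is a last round $s\le t$ in which it draws. This last draw occurs in round $s$ and yields $h$ iff $h$ is drawn in round $s$ and is consistent with $z_s,\dots,z_t$. Summing over these disjoint events, for all $s\le t$ and all wrong $h$, gives
$$\Pr[\tau>t]=\Pr[h_t\ne c^*]=\sum_{s=1}^{t}p_s\,v_{s,t-s+1}.$$
Insert this into $\mathbb E[\tau]=1+\sum_{t\ge1}\Pr[\tau>t]$ and interchange the two sums, whose terms are nonnegative. $\square$

## 4 Hardness of the Optimal Teaching Time

**Definition 3** ([2])**.** *OPT-TEACHING-TIME is the following decision problem.*

**Input:** *A class $\mathcal C$, given by its incidence matrix, a target $c^*\in\mathcal C$, and a rational bound $F$.*

**Question:** *Does $E(c^*,\mathcal C)\le F$ hold?*

An instance of EXACT-3-COVER (X3C) consists of a number $n\ge1$ and three-element sets $A_1,\dots,A_m\subseteq[1,3n]$. An *exact cover* is a choice of $n$ of these sets that partition $[1,3n]$. Deciding whether one exists is $\mathcal{NP}$-complete (see Garey and Johnson [7]).

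As in [2], we map such an instance to $X=\{x_1,\dots,x_m,y_1,\dots,y_{3n}\}$ and $\mathcal C=\{c^*,c_1,\dots,c_{3n}\}$, where
$$c^*=X,\qquad c_j=X\setminus\bigl(\{y_j\}\cup\{x_i\mid j\in A_i\}\bigr).$$
The instances $y_j$ make these concepts distinct. The teacher has two kinds of examples. The example $(x_i,1)$ refutes exactly the three concepts $c_j$ with $j\in A_i$, and $(y_j,1)$ refutes only $c_j$. Let
$$K=\sum_{k=1}^{n-1}3(n-k)=\tfrac32\,n(n-1).$$

**Lemma 4.**

(a) *If there is an exact cover, then some cyclic teacher has teaching time at most $K+1$.*

(b) *If there is none, then every teacher has teaching time at least $K+2$.*

*Proof.* (a) Let $T$ cycle through the $n$ examples $(x_i,1)$ belonging to an exact cover. Any $k\le n$ consecutive examples refute exactly $3k$ of the $3n$ wrong concepts. Thus $v_{s,k}=3(n-k)$ for $k<n$ and $v_{s,k}=0$ for $k\ge n$. So $W_s=K$ for all $s$. As $\sum_s p_s\le1$, Lemma 2 yields $E_T(c^*,\mathcal C)\le K+1$.

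(b) We may assume that $T$ is successful, that is, $\sum_s p_s=1$. Every example refutes at most three concepts, so $v_{s,k}\ge3(n-k)$ for $k<n$. Moreover, $v_{s,n}\ge1$. Indeed, $n$ examples can refute all $3n$ wrong concepts only by refuting pairwise disjoint triples, and these would form an exact cover. So $W_s\ge K+1$ for all $s$, and Lemma 2 yields $E_T(c^*,\mathcal C)\ge K+2$. $\square$

The main theorem is now immediate.

**Theorem 5** ([2, Theorem 12])**.** *OPT-TEACHING-TIME is $\mathcal{NP}$-hard.*

*Proof.* The triple $\langle\mathcal C,c^*,K+1\rangle$ is computable from the X3C instance in polynomial time. By Lemma 4, we have $E(c^*,\mathcal C)\le K+1$ if there is an exact cover, and $E(c^*,\mathcal C)\ge K+2$ otherwise. $\square$

*Remark.* The gap between $K+1$ and $K+2$ is the reason why we need not know whether the infimum in Definition 1 is attained. It also shows that approximating $E(c^*,\mathcal C)$ with additive error less than $1/2$ is $\mathcal{NP}$-hard. Since the teacher in Lemma 4(a) is cyclic, the same proof gives hardness for cyclic teachers [2, Corollary 17].

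**Conclusion.** The teaching time of a successful teacher is one plus a weighted average of the covering costs of its suffixes. A bound that holds for all suffixes therefore carries over to the teaching time, whatever the weights are. For the classes obtained from X3C, counting refuted concepts supplies such bounds, and $\mathcal{NP}$-hardness follows.
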